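# The gradient and heavy ball with friction dynamical systems: strong convergence for quasiconvex polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the gradient system and the heavy ball with friction system in a Hilbert space, for a $C^{1,1}$ potential $\Phi$ which attains its minimum. We prove that all trajectories converge strongly when the sublevel sets of $\Phi$ are described by a fixed finite family of quasiconvex polynomials, possibly with auxiliary variables. No compactness, symmetry, error bound or constraint qualification is assumed. The proof rests on an inequality whose constant depends only on the number and the degree of the polynomials. For nonsmooth functions of the same class having a minimizer, it gives the strong convergence of the proximal algorithm, of its inertial version under the usual summability condition and, in the convex case, of the forward–backward algorithm and its Chambolle–Dossal acceleration. We finally show that the result fails for convex semialgebraic functions: a quadratic form and one second-order cone suffice to destroy strong convergence.

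**Keywords** Quasiconvex polynomial · Heavy ball with friction · Proximal algorithm · Strong convergence · Second-order cone

**Mathematics Subject Classification (2020)** 37N40 · 46N10 · 47J25 · 90C23

## 1 Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We are interested in the problem
$$\min_{x\in H}\Phi(x), \tag{1}$$
where $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper and $S:=\operatorname{argmin}\Phi$ is nonempty. Recall that a function is quasiconvex when its sublevel sets are convex. For a differentiable $\Phi$, this gives
$$\Phi(v)\le\Phi(x)\ \Rightarrow\ \langle\nabla\Phi(x),x-v\rangle\ge0. \tag{2}$$

A *polynomial of degree at most $d$* on a real vector space is a function whose restriction to each finite dimensional subspace is such a polynomial. A *quasiconvex polynomial* is one which is quasiconvex on the whole space.

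**Definition 1** The function $\Phi$ is *of polynomial type $(m,d)$* if there exist a real vector space $V$, a linear map $T:V\to H$, quasiconvex polynomials $P_1,\dots,P_m$ of degree at most $d$ on $V$, and nondecreasing real functions $r_1,\dots,r_m$ such that, for every finite value $\gamma$ of $\Phi$,
$$\{x\in H:\Phi(x)\le\gamma\}=T\big(\{v\in V:P_i(v)\le r_i(\gamma),\ 1\le i\le m\}\big).$$

Such a function is quasiconvex. There are two main families of examples.

*Quasiconvex polynomial programs.* Let $\Phi=\max(P_1,\dots,P_k)$ on the set $\{P_{k+1}\le0,\dots,P_m\le0\}$, and $\Phi=+\infty$ elsewhere. This covers convex quadratic programs with finitely many linear or convex quadratic constraints. One may also compose $\Phi$ with any strictly increasing function, so the definition depends only on the preference relation that $\Phi$ represents.

*Convex functions built from polynomials.* Suppose that the epigraph of $\Phi$ is a projection of a set defined by finitely many quasiconvex polynomial inequalities. Then $\Phi$ is of polynomial type. Convex polynomials and the indicator functions of the constraint sets above have this property. By adding variables, one sees that it is preserved by sums, positive multiples, finite maxima, affine changes of variable, the operation $\Phi\mapsto(\Phi^+)^2$, and partial minimization when the minimum is attained. Quadratic penalties, squared distances to closed constraint sets and Moreau envelopes are therefore included.

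Two classical dynamical approaches to (1) are the gradient system
$$\dot x(t)+\nabla\Phi(x(t))=0 \tag{3}$$
and, for $\lambda>0$, the heavy ball with friction system [3]
$$\ddot x(t)+\lambda\dot x(t)+\nabla\Phi(x(t))=0. \tag{4}$$
For convex $\Phi$, their trajectories converge weakly, by results of Bruck [9] and Alvarez [1]. Goudou and Munier [13] extended this to quasiconvex potentials. Strong convergence can fail, as shown by Baillon [4] for (3), by Güler [14] for the proximal algorithm and by Hundal [16] for alternating projections. These examples are assembled from infinitely many pieces. Our question is whether the same failure can occur in a problem given by finitely many polynomials.

Let us review the known sufficient conditions. Convergence is strong when $S$ has nonempty interior or $\Phi$ is even [1,8,9,13], and for (3) evenness can be relaxed [20]. It is also strong under compactness assumptions, under regularity assumptions [5], and for strongly quasiconvex functions [18]. Accelerated methods for a quadratic function on an affine subspace are treated in [19]. These conditions do not cover a general ill-posed least squares problem with finitely many inequality constraints.

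In finite dimension, algebraic structure is exploited through Łojasiewicz inequalities and error bounds [6,7]. In a Hilbert space such inequalities already fail for quadratic forms [15]. The length estimates for quasiconvex gradient curves [12] also depend on the dimension.

We prove that polynomial type implies strong convergence. As far as we know, this is new even for a convex quadratic objective with finitely many linear inequality constraints. We also prove that one second-order cone constraint can destroy strong convergence. In the usual hierarchy of convex programs, the dividing line thus passes between convex quadratic constraints and second-order cone constraints.

Section 2 states the results for the continuous systems. Section 3 recalls the argument for symmetric potentials and explains why it does not apply. Section 4 establishes the main estimate, from which Sect. 5 derives the convergence of (3) and (4). The algorithms are presented in Sect. 6 and analyzed in Sect. 7. The counterexample is constructed in the Appendix.

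## 2 The continuous dynamical systems

For the continuous systems we assume that
$$\Phi:H\to\mathbb R\text{ is }C^{1,1},\text{ of polynomial type }(m,d),\text{ and }S\ne\emptyset. \tag{5}$$
Here $C^{1,1}$ means that $\nabla\Phi$ exists and is Lipschitz continuous on bounded sets. The following facts use only quasiconvexity, not polynomial type.

**Proposition 1** ([13, Proposition 1, Theorems 1 and 2]) *Under (5), the trajectories of (3) and (4) are defined on $[0,+\infty)$, are bounded, and converge weakly to critical points of $\Phi$. Those of (4) satisfy $\dot x\in L^2(0,+\infty;H)$ and $\dot x(t)\to0$.*

Our main result is the following.

**Theorem 1** *Under (5), the following hold.*

(i) *Every trajectory of (3) converges strongly. Moreover, for all $z\in S$ and $0\le t\le s$,*
$$|x(t)-x(s)|^2\le K\big(|x(t)-z|^2-|x(s)-z|^2\big), \tag{6}$$
*where $K$ depends only on $m$ and $d$.*

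(ii) *For every $\lambda>0$, every trajectory of (4) converges strongly.*

The limit is a critical point, hence a minimizer when $\Phi$ is convex.

*Remark 1* By (6), $\sum_j|x(t_{j+1})-x(t_j)|^2\le K\operatorname{dist}(x(0),S)^2$ for every increasing sequence $(t_j)$. This bound does not involve the dimension or the coefficients of the polynomials, so it is informative in $\mathbb R^n$ too. It is not a rate of convergence, and we do not optimize $K$.

It is not enough that the sublevel sets be convex and described by finitely many polynomial inequalities.

**Theorem 2** *There exist a separable Hilbert space $H$, a unit vector $b$, an orthogonal projection $\Pi$ with $\Pi b=0$, and a linear operator $B$ with $\|B\|\le1$, with the following property. Set*
$$\mathcal C=\{x:|\Pi x|\le\langle b,x\rangle\},\qquad \Phi(x)=\tfrac12|Bx|^2+\tfrac12\operatorname{dist}(x,\mathcal C)^2 .$$
*Then $0$ is the only minimizer of the convex $C^{1,1}$ function $\Phi$, and each of the following has a trajectory which converges weakly but not strongly:*

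(i) *the gradient system (3);*

(ii) *the heavy ball system (4), for every $\lambda>0$;*

(iii) *the proximal algorithm for $\Phi$ with unit step;*

(iv) *the projected gradient algorithm $x_{k+1}=\operatorname{proj}_{\mathcal C}(x_k-B^*Bx_k)$.*

This $\Phi$ is a semialgebraic function of $|Bx|^2$, $|\Pi x|^2$ and $\langle b,x\rangle$. Furthermore, $\Phi(x)\le\gamma$ if and only if some $u$ satisfies
$$\tfrac12|Bx|^2+\tfrac12|x-u|^2\le\gamma,\qquad-\langle b,u\rangle\le0,\qquad|\Pi u|^2-\langle b,u\rangle^2\le0 .$$
This description meets every requirement of Definition 1 except that the last polynomial is not quasiconvex on the whole space.

## 3 The symmetric case

We first recall how symmetry is used in [9,20]. If $x(\cdot)$ solves (3), $z\in S$ and $t\le s$, then
$$|x(t)-x(s)|^2=2\int_t^s\langle\nabla\Phi(x(\tau)),x(\tau)-x(s)\rangle\,d\tau,$$
$$|x(t)-z|^2-|x(s)-z|^2=2\int_t^s\langle\nabla\Phi(x(\tau)),x(\tau)-z\rangle\,d\tau .$$
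Suppose that there is $\kappa>0$ such that $\Phi(z-\kappa(y-z))\le\Phi(y)$ for all $y$. Apply (2) with $v=z-\kappa(x(s)-z)$. The first integrand is then at most $1+1/\kappa$ times the second, and (6) follows.

A single quasiconvex polynomial has this approximate symmetry about a minimizer (see the first step of Lemma 1). One inequality constraint can remove it. For example, no $\kappa$ exists for $\Phi(x)=|Bx|^2+(\langle a,x\rangle^+)^2$ when $B$ is injective and $a$ is outside the range of $B^*$.

We shall prove a weaker property. Up to constants and to the second integrand, the first integrand is a sum of $m$ products of a nonnegative function of $\tau$ with a nonnegative function of $s$. This is an approximate form of Yannakakis' factorization of the slack matrix of a projected polytope [23]. A combinatorial argument then shows that such a factorization is enough.

## 4 A dimension-free estimate

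All our convergence results come from the next statement, which requires no regularity of $\Phi$.

**Theorem 3** *There is a constant $K=K(m,d)$ with the following property. Let $\Phi$ be of polynomial type $(m,d)$ and let $z\in S$. Suppose that $y_0,\dots,y_N\in H$, $x_1,\dots,x_N\in\operatorname{dom}\Phi$ and $\varepsilon_1,\dots,\varepsilon_N\ge0$ satisfy, for $1\le k\le N$,*
$$|y_{k-1}-x_k|^2\le\varepsilon_k, \tag{7}$$
$$|y_k-v|^2\le|y_{k-1}-v|^2+\varepsilon_k\quad\text{whenever }\Phi(v)\le\Phi(x_k). \tag{8}$$
*Then*
$$|y_N-y_0|^2\le K\Big(|y_0-z|^2-|y_N-z|^2+2\sum_{k=1}^N\varepsilon_k\Big). \tag{9}$$
*If (7) and (8) hold for all $k\ge1$ and $\sum_k\varepsilon_k<+\infty$, then $(y_k)$ converges strongly.*

The values $\Phi(x_k)$ are not required to decrease. This is what allows inertia.

### 4.1 The sublevel sets of one polynomial

The first lemma is related to the engulfing property of caps of convex hypersurfaces of finite type [10]. We need a constant that depends only on the degree.

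**Lemma 1** *There is a constant $A_d\ge1$ with the following property. Let $P$ be a quasiconvex polynomial of degree at most $d$ on a finite dimensional space. Let $c,y,z$ be points such that $c$ minimizes $P$ on the segment $[c,y]$, and set*
$$D=\{P\le\max(P(y),P(z))\}.$$
*Then there is a number $w\ge0$ such that every affine function $\ell$ which is nonnegative on $D$ satisfies*
$$\ell(c)\,w\le\ell(y)+\ell(z),\qquad \ell(y)\le A_d\big(\ell(c)\,w+\ell(z)\big). \tag{10}$$

*Proof* Subtracting a constant, we may assume that $D=\{P\le0\}$. This convex set contains $c$, $y$ and $z$. Define $w$ as the infimum of $\ell'(y)+\ell'(z)$ over all affine functions $\ell'$ which are nonnegative on $D$ and satisfy $\ell'(c)=1$. The first inequality in (10) is then immediate.

Below, $C_1,C_2,C_3\ge1$ depend only on $d$. They come from the equivalence of norms on polynomials of degree at most $d$ in one or two variables.

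*First step: $w\ge1/2$.* The polynomial $p(\tau)=P(c+\tau(y-c))-P(c)$ vanishes at $0$ and satisfies $0\le p\le|P(c)|$ on $[0,1]$. Hence $|p'|\le C_1|P(c)|$ on $[-1,0]$, and so $c-(y-c)/C_1\in D$. Evaluating $\ell$ at this point gives
$$\ell(y)\le(1+C_1)\ell(c)\le2(1+C_1)\ell(c)\,w .$$

*Second step: $w<1/2$.* Fix $\epsilon\in(w,1/2]$ and an admissible $\ell'$ with $\ell'(y)+\ell'(z)<\epsilon$. Set
$$\pi(u,v)=z+u(y-z)+v\epsilon(c-z),\qquad Q=P\circ\pi .$$
Then $Q$ is a quasiconvex polynomial on $\mathbb R^2$ of degree at most $d$. It is nonpositive at $(1,0)$ and on $\{0\}\times[0,1]$.

On the rectangle $R=[0,1/2]\times[-3,-2]$ we have
$$\ell'(\pi(u,v))=(1-u+|v|\epsilon)\ell'(z)+u\ell'(y)-|v|\epsilon<\epsilon(1+|v|\epsilon-|v|)\le0 .$$
Thus $\pi(R)$ does not meet $D$, that is, $Q>0$ on $R$.

Let $\rho=\max_{v\in[0,1]}|Q(0,v)|=-Q(0,v_0)$, with $v_0\in[0,1]$. Then $Q(0,-6)\le C_2\rho$. By quasiconvexity, $Q\le C_2\rho$ on the triangle with vertices $(0,0)$, $(1,0)$ and $(0,-6)$. This triangle contains $R$, so $|Q|\le C_2\rho$ on $R$.

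It follows that $|\partial_uQ|\le C_3\rho$ on $[-1,0]\times[0,1]$, whence $Q(-1/C_3,v_0)\le0$. The inequality $\ell(\pi(-1/C_3,v_0))\ge0$ now yields
$$\ell(y)\le(1+C_3)\ell(z)+C_3\,\epsilon\,\ell(c).$$
Let $\epsilon$ decrease to $w$. □

### 4.2 A combinatorial lemma

For a sequence $(a_k)$ we write $a(p,q)=\sum_{p<k\le q}a_k$.

**Lemma 2** *Let $m\ge0$ and $A\ge1$. There is $K_m\ge1$, depending only on $m$ and $A$, with the following property. Let $y_0,\dots,y_N\in H$, and let $\delta_k,\mu_{ik},w_{ik}\ge0$ for $1\le i\le m$ and $1\le k\le N$. Set*
$$G(p,q)=\sum_{i=1}^m\mu_i(p,q)\,w_{iq}.$$
*Suppose that, for all $0\le p<q\le N$,*

(a) $|y_q-y_{q-1}|^2\le A\delta_q$,

(b) $|y_q-y_p|^2\le A\big(\delta(p,q)+G(p,q)\big)$,

(c) $G(p,q)\le A\big(\delta(p,q)+|y_q-y_p|^2\big)$.

*Then $|y_N-y_0|^2\le K_m\,\delta(0,N)$.*

The proof colors the indices and cuts the sequence at the occurrences of one color. This device is familiar from factorization arguments in combinatorics on words, see [22].

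*Proof* We use induction on $m$, with $K_0=A$. For $m\ge1$, set $\eta=1/(8Am)$, $b_0=A$ and, for $1\le l\le m$,
$$\theta_l=A(1+b_{l-1})/\eta,\qquad b_l=2b_{l-1}+K_{m-1}(1+4A\theta_l).$$
We show that $K_m=4b_m$ is suitable. Truncate the sequence at an index where $|y_q-y_0|$ is largest, and rescale. We may then assume that
$$|y_N-y_0|=\max_q|y_q-y_0|=1 .$$
Suppose for contradiction that $\delta(0,N)<1/(4b_m)$. In particular, $\delta(0,N)\le1/(8A)$ and $\theta_l\,\delta(0,N)\le1/2$ for all $l$.

Write $M_i(q)=\mu_i(0,q)$. By (c),
$$M_i(q)\,w_{iq}\le2A\quad\text{for all }i,q. \tag{11}$$
Let $n$ be the last index with $|y_n-y_0|\le1/2$. For $q>n$, (b) gives $G(0,q)\ge1/(8A)$. We may therefore assign to each $q>n$ one *color* $i\in\{1,\dots,m\}$ such that
$$M_i(q)\,w_{iq}\ge\eta. \tag{12}$$

*Claim.* If $n\le p<q\le N$ and at most $l$ colors occur strictly between $p$ and $q$, then $|y_q-y_p|^2\le b_l\,\delta(p,q)$.

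If $q=p+1$, this follows from (a), which settles the case $l=0$. Otherwise, assume the claim for $l-1$. Choose a color $i$ occurring strictly between $p$ and $q$, and let $q_0<\dots<q_r$ be all its occurrences there. The claim for $l-1$ applies to the pairs $(p,q_0)$, $(q_{j-1},q_j)$ and $(q_r,q)$.

By (12) and (c), for $1\le j\le r$,
$$\eta\,\frac{\mu_i(q_{j-1},q_j)}{M_i(q_r)}\le\mu_i(q_{j-1},q_j)\,w_{iq_j}\le A(1+b_{l-1})\,\delta(q_{j-1},q_j).$$
Summing over $j$, we obtain
$$\frac{\mu_i(q_0,q_r)}{M_i(q_r)}\le\theta_l\,\delta(q_0,q_r)\le\frac12 .$$
Hence $M_i(q_0)\ge M_i(q_r)/2>0$, and
$$\frac{\mu_i(q_0,q_r)}{M_i(q_0)}\le2\theta_l\,\delta(q_0,q_r). \tag{13}$$

We now absorb the $i$-th term of $G$ into $\delta$. For $q_0<k\le q_r$, set
$$\delta'_k=\delta_k+2A\,\mu_{ik}/M_i(q_0).$$
By (11), $w_{ik}\le2A/M_i(q_0)$ for these $k$. Therefore $y_{q_0},\dots,y_{q_r}$ satisfy (a), (b) and (c) with the same $A$, with $\delta'$ in place of $\delta$, and with the $i$-th term removed from $G$. The lemma for $m-1$, together with (13), gives
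$$|y_{q_r}-y_{q_0}|^2\le K_{m-1}(1+4A\theta_l)\,\delta(q_0,q_r).$$
Combine this with the bounds for $(p,q_0)$ and $(q_r,q)$, using the triangle and Cauchy–Schwarz inequalities. This proves the claim.

Taking $l=m$, we get $1/4\le|y_N-y_n|^2\le b_m\delta(0,N)<1/4$, a contradiction. □

### 4.3 Proof of Theorem 3

*Reduction to decreasing levels.* Let $1=p_1<\dots<p_n$ be the indices $k$ such that $\Phi(x_k)=\min_{j\le k}\Phi(x_j)$, and let $p_{n+1}=N+1$. For $p_j\le k<p_{j+1}$ we have $\Phi(x_k)\ge\Phi(x_{p_j})$. Hence (7) and (8) hold for
$$y'_j=y_{p_{j+1}-1},\qquad x'_j=x_{p_j},\qquad\varepsilon'_j=\sum_{p_j\le k<p_{j+1}}\varepsilon_k .$$
This substitution does not change (9). We may thus assume that $\gamma_k:=\Phi(x_k)$ is nonincreasing.

*The affine functions.* By (8), the affine function
$$\ell_k(v)=|y_{k-1}-v|^2-|y_k-v|^2+\varepsilon_k$$
is nonnegative on $\{\Phi\le\gamma_k\}$. Fix $\eta>0$ and set
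$$\delta_k=\ell_k(z)+\varepsilon_k+\eta,$$
$$\sigma(p,q)=\sum_{p<k\le q}\ell_k(x_q)=|y_p-x_q|^2-|y_q-x_q|^2+\varepsilon(p,q).$$
By (7) and (8), $|y_q-x_q|^2\le2\varepsilon_q$. Consequently $|y_q-y_{q-1}|^2\le6\delta_q$, and
$$|y_q-y_p|^2\le2\sigma(p,q)+8\delta(p,q),\qquad\sigma(p,q)\le2|y_q-y_p|^2+3\delta(p,q). \tag{14}$$

*Splitting among the polynomials.* By Definition 1, choose $v_k\in V$ with $Tv_k=x_k$ and $P_i(v_k)\le r_i(\gamma_k)$ for all $i$. Choose also $\bar v$ with $T\bar v=z$ and $P_i(\bar v)\le r_i(\gamma_N)$ for all $i$. Let $V_0$ be the span of $Y=\{\bar v,v_1,\dots,v_N\}$, and set
$$D_{ik}=\{v\in V_0:P_i(v)\le r_i(\gamma_k)\}.$$
These sets are closed and convex. Since $r_i$ is nondecreasing, $D_{ik}$ contains $\bar v$ and every $v_q$ with $q\ge k$. Moreover, $\ell_k\circ T\ge0$ on $\bigcap_iD_{ik}$.

There exist affine functions $\ell_{ik}$ on $V_0$, nonnegative on $D_{ik}$, such that
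$$\Big|\ell_k\circ T-\sum_{i=1}^m\ell_{ik}\Big|\le\eta\quad\text{on }Y. \tag{15}$$
To see this, consider the closed cones generated by the sets $D_{ik}\times\{1\}$. Their intersection is the closed cone generated by $(\bigcap_iD_{ik})\times\{1\}$, as one checks by adding a small positive multiple of $(\bar v,1)$. In finite dimension, the dual of an intersection of closed convex cones is the closure of the sum of their duals [21, Corollary 16.4.2]. This gives (15).

*Factorization.* Let $c_i$ minimize $P_i$ on the convex hull of $Y$, and set $\mu_{ik}=\ell_{ik}(c_i)\ge0$. Let $w_{iq}$ be the number given by Lemma 1 for $P_i$ and the points $c_i,v_q,\bar v$. For $k\le q$, the set $D$ of that lemma is contained in $D_{ik}$. Therefore
$$\mu_{ik}w_{iq}\le\ell_{ik}(v_q)+\ell_{ik}(\bar v),\qquad\ell_{ik}(v_q)\le A_d\big(\mu_{ik}w_{iq}+\ell_{ik}(\bar v)\big).$$
Sum over $i$ and over $p<k\le q$, and use (15). With $G$ as in Lemma 2,
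$$G(p,q)\le\sigma(p,q)+2\delta(p,q),\qquad\sigma(p,q)\le A_d\,G(p,q)+(A_d+1)\delta(p,q).$$
In view of (14), Lemma 2 applies with $A=2A_d+10$. Since
$$\delta(0,N)=|y_0-z|^2-|y_N-z|^2+2\varepsilon(0,N)+N\eta,$$
we obtain (9) by letting $\eta\to0$.

Finally, suppose that $\sum_k\varepsilon_k<+\infty$. Then (8) with $v=z$ shows that $|y_k-z|^2$ converges. Applying (9) between any two indices shows that $(y_k)$ is a Cauchy sequence. □

## 5 Proof of Theorem 1

### 5.1 Proof of (i)

Take a partition $t=t_0<\dots<t_N=s$, and set
$$y_k=x_k=x(t_k),\qquad\varepsilon_k=|x(t_k)-x(t_{k-1})|^2 .$$
Then (7) is clear. If $\Phi(v)\le\Phi(x_k)$, then $\Phi(v)\le\Phi(x(\tau))$ for all $\tau\le t_k$. By (2), $|x(\tau)-v|$ is nonincreasing on $[0,t_k]$, which gives (8).

As $x(\cdot)$ is $C^1$, the sum $\sum_k\varepsilon_k$ tends to zero with the mesh of the partition. Hence (9) gives (6). Since $|x(t)-z|$ converges, the trajectory converges strongly.

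### 5.2 Proof of (ii)

Write $g(t)=\nabla\Phi(x(t))$. The trajectory is bounded, so $g$ is Lipschitz continuous and $|\dot g|\le L|\dot x|$ almost everywhere, for some $L$. Multiply (4) by $g$ and integrate by parts:
$$\int_0^t|g|^2=-\Big[\langle g,\dot x\rangle+\lambda\Phi(x)\Big]_0^t+\int_0^t\langle\dot g,\dot x\rangle .$$
By Proposition 1, the right-hand side is bounded. Thus the numbers
$$e_k=\int_{k-1}^k\big(|g|^2+|\dot x|^2\big)$$
are summable.

Set $y=x+\dot x/\lambda$, so that $\dot y=-g/\lambda$. On $[k-1,k]$ we have $|\dot x|\le\int_{k-1}^k(|\dot x|+|\ddot x|)$. Using (4), we deduce that
$$|y(k-1)-x(t)|^2\le C_\lambda e_k\quad\text{for }t\in[k-1,k], \tag{16}$$
where $C_\lambda$ depends only on $\lambda$.

Let $y_k=y(k)$, and let $x_k$ minimize $\Phi$ on the arc $x([k-1,k])$. If $\Phi(v)\le\Phi(x_k)$, then by (2), on $[k-1,k]$,
$$\frac d{dt}|y-v|^2=-\frac2\lambda\langle g,x-v\rangle-\frac2{\lambda^2}\langle g,\dot x\rangle\le\frac{|g|^2+|\dot x|^2}{\lambda^2}.$$
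So (7) and (8) hold with $\varepsilon_k=(C_\lambda+\lambda^{-2})e_k$. By Theorem 3, $(y_k)$ converges strongly. By (16), so does $x(t)$. □

## 6 The proximal algorithms

Now $\Phi$ may be nonsmooth and may take the value $+\infty$. Set $u_0=x_0$ and $u_k=x_k+\alpha_k(x_k-x_{k-1})$ for $k\ge1$. The inertial proximal algorithm [1,2,13], with steps $\beta_k>0$, is
$$x_{k+1}\in\operatorname{argmin}\Big\{\Phi(x)+\frac1{2\beta_k}|x-u_k|^2:\ x\in H\Big\}. \tag{17}$$
We also consider the case $\Phi=f+h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, convex and lower semicontinuous. The forward–backward algorithm is
$$x_{k+1}=\operatorname{prox}_{\beta h}\big(u_k-\beta\nabla f(u_k)\big). \tag{18}$$

**Theorem 4** *Let $\Phi$ be of polynomial type, with $S\ne\emptyset$. The sequence $(x_k)$ converges strongly in each of the following cases.*

(i) *It satisfies (17), with $0\le\alpha_k\le\alpha<1$ and $\sum_k\alpha_k|x_k-x_{k-1}|^2<+\infty$.*

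(ii) *It satisfies (18), with $\alpha_k=0$ and $0<\beta<2/L$.*

(iii) *It satisfies (18), with $\alpha_k=(k-1)/(k+a)$, $a>2$, and $0<\beta\le1/L$.*

*Remark 2* Case (i) contains the proximal algorithm with arbitrary steps. Its summability condition is the one used in [2,13]. In cases (ii) and (iii), weak convergence to a minimizer is known, so the strong limit lies in $S$.

*Remark 3* Let $C_1$ and $C_2$ be intersecting sets, each defined by finitely many inequalities $P\le0$ with $P$ a continuous quasiconvex polynomial. Take $f=\frac12\operatorname{dist}(\cdot,C_2)^2$, let $h$ be the indicator function of $C_1$, and let $\beta=1$. Then (ii) shows that alternating projections onto $C_1$ and $C_2$ converge in norm.

This fails for a subspace and a second-order cone. With the notation of Theorem 2, let $F\subset H\times H$ be the range of the isometry
$$w\mapsto\big((I-B^*B)^{1/2}w,\ (B^*B)^{1/2}w\big).$$
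Alternating projections onto $F$ and $\mathcal C\times\{0\}$ reproduce the iteration of Theorem 2(iv).

## 7 Proof of Theorem 4

*First case.* By (17), $x_{k+1}$ is the point of the convex set $\{\Phi\le\Phi(x_{k+1})\}$ nearest to $u_k$. Hence $\langle x_{k+1}-u_k,x_{k+1}-v\rangle\le0$ for every $v$ in this set. Define
$$\tau_k=\sum_{l\ge k}\alpha_k\cdots\alpha_l,\qquad y_k=x_k+\tau_k(x_k-x_{k-1}).$$
Then $\tau_k=\alpha_k(1+\tau_{k+1})\le\alpha_k/(1-\alpha)$. It follows that $\sum_k|y_k-x_k|^2<+\infty$ and
$$y_{k+1}-y_k=(1+\tau_{k+1})(x_{k+1}-u_k).$$
Therefore, whenever $\Phi(v)\le\Phi(x_{k+1})$,
$$|y_{k+1}-v|^2-|y_k-v|^2\le|y_{k+1}-x_{k+1}|^2-|y_k-x_{k+1}|^2 .$$
Taking $v\in S$ and summing, we get $\sum_k|y_k-x_{k+1}|^2<+\infty$. Theorem 3 applies with
$$\varepsilon_{k+1}=|y_{k+1}-x_{k+1}|^2+|y_k-x_{k+1}|^2 .$$
Hence $(y_k)$ and $(x_k)$ converge strongly.

*Second case.* We use the standard inequality for (18), valid for all $v$:
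$$2\beta\big(\Phi(x_{k+1})-\Phi(v)\big)\le|u_k-v|^2-|x_{k+1}-v|^2+(\beta L-1)|x_{k+1}-u_k|^2. \tag{19}$$
Here $u_k=x_k$, and the choice $v=x_k$ shows that $\varepsilon_k=|x_k-x_{k-1}|^2$ is summable. By (19) again, (7) and (8) hold with $y_k=x_k$.

*Third case.* Normalize $\min\Phi=0$, and set $E_k=2\beta\Phi(x_k)+|x_k-x_{k-1}|^2$. By (19) with $v=x_k$, the sequence $(E_k)$ is nonincreasing. Chambolle and Dossal [11] proved that $\sum_kkE_k<+\infty$ and that $(x_k)$ converges weakly to some $x_\infty\in S$. In particular, $\sum_j4^jE_{2^j}<+\infty$.

Let $t_k=(k+a-1)/a$ and $y_k=x_{k-1}+t_k(x_k-x_{k-1})$. Then $|y_k-x_k|^2\le k^2E_k$ and $t_{k+1}^2-t_{k+1}\le t_k^2$. Apply (19) at the point $(1-1/t_{k+1})x_k+v/t_{k+1}$, and multiply by $t_{k+1}^2$. By convexity,
$$|y_{k+1}-v|^2+2\beta t_{k+1}^2\Phi(x_{k+1})\le|y_k-v|^2+2\beta t_k^2\Phi(x_k)+2\beta t_{k+1}\Phi(v).$$

Let $k_j$ maximize $|x_k-x_\infty|$ over $2^j\le k<2^{j+1}$, and sum the last inequality from $k_{j-1}$ to $k_j-1$. We find that (7) and (8) hold for
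$$y'_j=y_{k_j},\qquad x'_j=x_{k_{j-1}},\qquad\varepsilon'_j=C\,4^jE_{2^{j-1}},$$
with a suitable constant $C$. By Theorem 3, $(y_{k_j})$ converges strongly, and so does $(x_{k_j})$. Its limit must be $x_\infty$. By the choice of $k_j$, the whole sequence converges strongly. □

## Appendix: A counterexample with one second-order cone

We prove Theorem 2. As in [4,16], the trajectory turns slowly, on widely separated time scales, and loses little of its norm. Here the turning is produced by the sections of one fixed cone by a decreasing sequence of subspaces.

*The cone.* Let $E=L^2(0,1)$ and $H=E\times\ell^2(E)$, with elements $X=(x,\xi)$, where $\xi=(\xi_l)_{l\ge1}$. Set
$$I(x)=\int_0^1x(s)\,ds,\qquad(Mx)(s)=s\,x(s),\qquad\mathcal C=\{X:|\xi|\le I(x)\}.$$
This cone has the required form, with $b=(1,0)$ and $\Pi X=(0,\xi)$. Define
$$R_lX=\xi_l-\sqrt{2l-1}\,Mx,\qquad\mathcal C_j=\mathcal C\cap\ker R_1\cap\dots\cap\ker R_j .$$
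Note that $\|R_l\|^2\le2l$. Since $\sum_{l\le j}(2l-1)=j^2$, there exists $\xi$ with $(x,\xi)\in\mathcal C_j$ if and only if $j|Mx|\le I(x)$. As $M$ is injective, $\bigcap_j\mathcal C_j=\{0\}$.

**Lemma 3** *Let $j\ge1$. If $|X|\le1$ and*
$$\max\big(|\xi|,\ j|Mx|\big)\le I(x)+j^{-2}, \tag{20}$$
*then $\operatorname{dist}(X,\mathcal C_{j+1})\le64/j$. Moreover, $\mathcal C_{j+1}\neq\{0\}$.*

*Proof* Apply the Cauchy–Schwarz inequality separately on $\{s\le4/j^2\}$ and on its complement. This gives $|I(x)|\le2/j+j|Mx|/2$. With (20), we obtain
$$|I(x)|\le5/j,\qquad|\xi|\le6/j,\qquad(j+1)|Mx|\le I(x)+7/j^2 .$$

Let $e$ be equal to $j+1$ on $(0,(j+1)^{-2})$ and to $0$ elsewhere. Then $|e|=1$, $I(e)=1/(j+1)$, and
$$I(e)-(j+1)|Me|=\frac{1-1/\sqrt3}{j+1}\ge\frac1{5j}.$$
In particular, $\mathcal C_{j+1}\ne\{0\}$.

The function $x'=x+(35/j)e$ satisfies $(j+1)|Mx'|\le I(x')\le23/j$. Hence $(x',\xi')\in\mathcal C_{j+1}$ for some $\xi'$, and $|\xi'|\le23/j$. The distance from $X$ to this point is at most $(35+6+23)/j$. □

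*The operator.* Set $BX=(0,(\sqrt{\omega_l}\,R_lX)_{l\ge1})$. The weights $\omega_l>0$ are chosen inductively, together with positive integers $k_1<k_2<\cdots$, starting from $\omega_1=1/4$.

Given $\omega_1,\dots,\omega_j$, take $k_j$ so large that
$$\operatorname{dist}(X,\mathcal C)^2+\sum_{l\le j}\omega_l|R_lX|^2\le1/k_j\quad\text{implies (20)}. \tag{21}$$
This is possible because
$$|\xi|\le I(x)+\sqrt2\operatorname{dist}(X,\mathcal C),\qquad j|Mx|\le|\xi|+\Big(\sum_{l\le j}|R_lX|^2\Big)^{1/2}.$$
Then define $\omega_{j+1}$ by $2(j+1)\omega_{j+1}=2^{-j-1}(j^2k_j)^{-2}$. These choices give $\|B\|\le1$ and
$$k_j|BU|\le j^{-2}|U|\quad\text{for }U\in\mathcal C_j. \tag{22}$$
The function $\Phi$ vanishes exactly on $\bigcap_j\mathcal C_j=\{0\}$.

*Proof of (i), (iii) and (iv).* Start from a unit vector $X_0\in\mathcal C_J$, with $J$ to be chosen. Let $X_k$ be the value at time $k$ of the gradient trajectory, or the $k$-th iterate of either algorithm.

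In all three cases, $\Phi(X_k)$ is nonincreasing, and convexity gives $2\Phi(X_{k+1})\le|X_k|^2-|X_{k+1}|^2$. Hence $|X_k|$ is nonincreasing and $2\Phi(X_k)\le1/k$. By weak lower semicontinuity of $\Phi$, the trajectory converges weakly to $0$.

For all $Y\in H$ and $U\in\mathcal C$, we have $\langle Y-\operatorname{proj}_{\mathcal C}Y,U\rangle\le0$. Since $\nabla\Phi(Y)=B^*BY+Y-\operatorname{proj}_{\mathcal C}Y$, it follows in all three cases that
$$\langle X_{k+1}-X_k,U\rangle\ge-|BU|\quad\text{for }U\in\mathcal C. \tag{23}$$
Taking $U=X_0$ and using (22), we get $|X_{k_J}|\ge1-J^{-2}$.

For $j\ge J$, let $U$ be the projection of $X_{k_j}$ onto the closed convex cone $\mathcal C_{j+1}$. By (21) and Lemma 3,
$$\langle X_{k_j},U\rangle=|U|^2\ge|X_{k_j}|^2-64^2j^{-2}.$$
By (22) and (23), $\langle X_{k_{j+1}},U\rangle\ge|U|^2-j^{-2}$. Therefore
$$|X_{k_{j+1}}|^2\ge2\langle X_{k_{j+1}},U\rangle-|U|^2\ge|X_{k_j}|^2-(64^2+2)j^{-2}.$$
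For $J$ large enough, the norm of the trajectory remains at least $1/2$. The convergence is thus not strong.

*Proof of (ii).* Let $X(\cdot)$ be the gradient trajectory just constructed. Choose $t_0$ with $\Phi(X(t_0))\le\lambda^4/16$, and set $Z(t)=X(t_0+t/\lambda)$. Let $W$ solve (4) with $W(0)=X(t_0)$ and $\dot W(0)=0$, and set $Y=W+\dot W/\lambda$.

The function $\Phi$ is convex with a $2$-Lipschitz gradient. So $\Delta=\nabla\Phi(W)-\nabla\Phi(Z)$ satisfies the cocoercivity inequality $\langle\Delta,W-Z\rangle\ge|\Delta|^2/2$. Hence
$$\frac d{dt}|Y-Z|^2=-\frac2\lambda\Big\langle\Delta,\,W-Z+\frac{\dot W}\lambda\Big\rangle\le\frac{|\dot W|^2}{\lambda^3}.$$
The energy identity for (4) gives $\lambda\int_0^\infty|\dot W|^2\le\Phi(X(t_0))$. Thus $|Y-Z|\le1/4$ at all times.

By [13, Theorem 1], $\dot W(t)\to0$ and $W(t)$ converges weakly to a critical point of $\Phi$, which must be $0$. Since $|Z(t)|\ge1/2$, we have $\liminf_{t\to\infty}|W(t)|\ge1/4$. The convergence is not strong. □
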